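# Compressing the Policies of Time-Homogeneous Finite-Horizon MDPs: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— The algorithm SAMW-F of Abdulla and Bhatnagar solves a finite-horizon Markov decision process with a table of action weights for each of its $T$ stages. We ask how much further this storage can fall when the model is time-homogeneous, one-step rewards lie in $[0,1/T]$ and the terminal reward is zero. The policy must be Markov and $\epsilon$-optimal from every initial state. *a)* In a deterministic two-action example, the decision rule of any such policy must change by a total of $\Omega(\epsilon^{-1}\log T)$ over the horizon, and a total of $O(\epsilon^{-1}\log T)$ always suffices. Here $T^{-c}\le\epsilon\le1/27$, with $c<1$ fixed and $T$ large. *b)* For $\epsilon\ge17/T$, some such policy is specified by $O(\epsilon^{-1}\log T)$ short entries per state, whatever the numbers of states and actions. For $1/T\le\epsilon\le10^{-3}$ and sufficiently many states, every encoding needs $\Omega(\epsilon^{-1})$ bits per state. *c)* For $\epsilon\ge17/T$, such a policy can be computed with high probability from polynomially many simulated transitions, storing $O(\epsilon^{-1}\log(|S|T))$ tables, where $S$ is the state space.**

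**Keywords**

Markov decision processes, finite horizon, storage complexity, lower bounds, multiplicative weights.

## I. Introduction

The best action in a finite-horizon Markov decision process (MDP) depends on the time that remains, even when the model itself does not change. Solution methods therefore usually keep a separate decision rule for each stage. Suppose that there are $|S|$ states, $A$ actions and $T$ stages. Simulated Annealing with Multiplicative Weights (SAMW), due to Chang, Fu and Marcus [2], assigns a weight to each of the $A^{T|S|}$ deterministic policies. Abdulla and Bhatnagar [1] combine it with dynamic programming, and their algorithm SAMW-F stores $2T|S|A$ numbers.

This article concerns the remaining factors $T$ and $A$. For general stage-dependent models the factor $T$ is necessary (Section V-B). Many models, including the semiconductor example of [1], are time-homogeneous. For these we determine the worst-case storage per state up to a factor $O(\log^2T)$. We also determine, up to a constant factor, how much a near-optimal policy must vary with the stage. The parameter ranges are given below.

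The closest earlier result that we know is the policy net of Wang, Du, Yang and Kakade [3]. It describes a near-optimal policy by a rounded model, using $O(|S|^2A\log(|S|T/\epsilon))$ bits, under a weaker assumption on rewards than ours. A second approach is Carr's replacement of a deadline by a sequence of memoryless phases [4]. As $k$ phases measure time with relative error of order $k^{-1/2}$, this leads to about $\epsilon^{-2}$ decision rules. The controller must also remember a random phase, so its policy is not Markov in the state and stage.

Skitsas et al. [5] save space by recomputing value functions, which requires the model during execution. Chatterjee and Ibsen-Jensen [6] bound the size of the controller's counter for reachability objectives. Zhang, Ji and Du [7] use stationary policies to approximate optimal visit counts within multiplicative factors.

Our construction draws on two classical ideas. One is the replacement of a mixture of policies by a Markov policy with the same flows, due to Derman and Strauch [8]. The other is the averaging of translated value functions, as in Krylov [9]. We combine them with an exponential weight, which turns a polynomial mismatch between initial distributions into a logarithmic cost. Our first example shows that this logarithm is necessary for slowly varying policies.

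### A. Comparison with SAMW-F

The following statements refer to time-homogeneous models (Assumption 1), with $\epsilon\ge17/T$.

- Like SAMW-F, we produce a Markov randomized policy that serves all initial states and is executed without the model. SAMW-F seeks exact optimality in the limit, whereas we fix a tolerance $\epsilon$.
- SAMW-F keeps $2TA$ numbers per state. A list of $O(\epsilon^{-1}\log T)$ entries per state, each of $O(\log(TA))$ bits, suffices (Theorem 2). Compared with [3], the total is linear in $|S|$ and logarithmic in $A$. Compared with memoryless phases, the power of $1/\epsilon$ is halved.
- These lists are obtained non-constructively. A simulation-based algorithm works with $O(A\epsilon^{-1}\log(|S|T))$ numbers per state (Theorem 3). Its simulation cost is a large polynomial, and we claim no gain in speed.
- The total change that the decision rule must undergo is $\Theta(\epsilon^{-1}\log T)$ in the worst case, for $T^{-c}\le\epsilon\le1/27$, fixed $c<1$ and large $T$ (Theorems 1 and 4).
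- For $\epsilon\le10^{-3}$ and sufficiently many states, no encoding improves on Theorem 2 by more than a factor $O(\log^2T)$ (Theorem 5).

Section II fixes the framework. Section III constructs and analyses the policies, and Section IV gives the algorithm. Section V contains the two lower-bound examples, and Section VI lists the remaining questions.

## II. Framework and Description of SAMW-F

The state space $S$ is finite, with $|S|\ge2$. The feasible actions at $x$ form a set $U_x\subseteq\{1,\ldots,A\}$, and the horizon is $T\ge2$. The following is in force unless stated otherwise.

*Assumption 1:* The transition probabilities $p(x,a,y)$ and the one-step rewards do not depend on the stage. The rewards are $r(x,a)/T$ with $r(x,a)\in[0,1]$. The terminal reward is zero.

The scaling by $1/T$ follows [1]. We calculate with $r$ itself and index time by the number $h$ of stages that remain. Put $V_0=0$ and, for every $h\ge1$, including $h>T$,

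$$V_h(x)=\max_{a\in U_x}\Big[r(x,a)+\sum_yp(x,a,y)V_{h-1}(y)\Big],$$

$$g_h(x,a)=V_h(x)-r(x,a)-\sum_yp(x,a,y)V_{h-1}(y)\ \ge0.$$

Since $0\le V_1\le1$, induction gives

$$0\le V_{h+1}-V_h\le1.\tag{1}$$

A Markov randomized policy (MRP) $\phi$ specifies a distribution $\phi_h(x)$ on $U_x$ for $1\le h\le T$. Let $V_h^\phi(x)$ be its expected total of $r$ from state $x$ with $h$ stages remaining. We call $\phi$ *$\epsilon$-optimal* if $V_T(x)-V_T^\phi(x)\le\epsilon T$ for all $x$. Our upper bounds control the larger quantity

$$\ell^\phi(x)=\max_{1\le h\le T}\big(V_h(x)-V_h^\phi(x)\big)\in[0,T].$$

Total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$. For two MRPs,

$$\max_{h,x}\mathrm{TV}(\phi_h(x),\psi_h(x))\le T^{-2}\quad\Longrightarrow\quad\max_x|\ell^\phi(x)-\ell^\psi(x)|\le1,\tag{2}$$

because their trajectories can be coupled to agree with probability at least $1-1/T$.

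### A. Algorithm SAMW-F

SAMW-F holds a probability $\phi_h(x,a)$ and a simulated $Q$-value for every triple $(h,x,a)$. At iteration $i$ it multiplies the probability by $\beta_i^{Q}$, where $\beta_i>1$, and renormalizes. Our lower bounds concern only the policy produced, so they apply to any modification of this update.

### B. Measures of size

Fix $S$, the action sets, $T$ and $\epsilon$. An *encoding with $B$ bits* is a list of at most $2^B$ policies that contains an $\epsilon$-optimal policy for every MDP with these states and actions. The *variation* of an MRP is

$$\mathrm{var}(\phi)=\sum_{h=2}^Tv_h,\qquad v_h=\max_x\mathrm{TV}(\phi_h(x),\phi_{h-1}(x)).$$

For instance, linear interpolation in $h$ through $k$ successive tables gives variation less than $k$.

## III. Proposed Policies

With $h$ stages remaining, the controller draws a fictitious horizon $s$ close to $h$ and takes the best action for that horizon. A new $s$ is drawn at each stage. The difficulty is to choose its distribution so that the errors do not add up.

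Fix an integer $1\le R\le T$ and a number $\Lambda\ge8T^2$. Let

$$\beta=\Lambda^{1/R},\qquad I=\{2R,\ldots,T+4R\},$$

so that $|I|\le4T$. For $s\in I$, choose actions $\pi_s(x)$ with $g_s(x,\pi_s(x))\le1/T$, and define

$$\Gamma_s(x)=V_s(x)-\frac1{4R+1}\sum_{u=-2R}^{2R}V_{s+u}(x).$$

By (1), the differences $V_s-V_{s+u}$ have opposite signs for $u>0$ and $u<0$, and size at most $|u|$. Hence $|\Gamma_s|\le R(2R+1)/(4R+1)\le R$, and

$$\Lambda^{-1}\le\beta^{\Gamma_s(x)}\le\Lambda.\tag{3}$$

A *kernel* is a function $\rho:\{-2T,\ldots,2T\}\to[0,1]$ with $\rho(0)=1$ and $\rho(u)\le\Lambda^{-4}$ for $|u|>R$. Write $\rho_{h,s}=\rho(s-h-3R)$ for $0\le h\le T$ and $s\in I$. For a nonnegative array $d$ on $I\times S$, put $\bar d(x)=\sum_sd_s(x)$ and

$$Z_h^d(x)=\sum_{s\in I}\rho_{h,s}\,\beta^{\Gamma_s(x)}d_s(x).$$

When these sums are positive, the proposed MRP is

$$\phi_h^d(x,a)=\frac1{Z_h^d(x)}\sum_{s:\,\pi_s(x)=a}\rho_{h,s}\,\beta^{\Gamma_s(x)}d_s(x).\tag{4}$$

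### A. Analysis of the loss

Let $X_h$ and $a_h$ denote the state and action when $h$ stages remain. Call $s$ *local* to $h$ if $|s-h-3R|\le R$, and put

$$\bar g_h=\frac1{2R+1}\sum_{u=2R}^{4R}g_{h+u}.$$

*Lemma 1:* For any MRP $\phi$ started at $X_H=x$, with $1\le H\le T$,

$$V_H(x)-V_H^\phi(x)\le4R+E\sum_{h=1}^H\bar g_h(X_h,a_h).\tag{5}$$

Further, if $1\le h\le T$, $s$ is local to $h$ and $a=\pi_s(x)$, then

$$\sum_yp(x,a,y)\Gamma_{s-1}(y)-\Gamma_s(x)\ge\tfrac12\bar g_h(x,a)-\tfrac1T.\tag{6}$$

*Proof:* For $u\ge0$, telescoping and (1) give

$$E\sum_{h=1}^Hg_{h+u}(X_h,a_h)=V_{H+u}(x)-V_H^\phi(x)-EV_u(X_0)\ge V_H(x)-V_H^\phi(x)-u.$$

Averaging over $2R\le u\le4R$ proves (5).

In (6) we have $s\ge2R+1$. The one-step rewards cancel, and the left side equals

$$\frac1{4R+1}\sum_{u=-2R}^{2R}g_{s+u}(x,a)-g_s(x,a).$$

The indices $s+u$ include $h+2R,\ldots,h+4R$. All gaps are nonnegative and $(2R+1)/(4R+1)\ge1/2$, which proves (6). □

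It thus suffices to bound the accumulated increments of $\Gamma$. They do not telescope, since $s$ is redrawn. The next lemma bounds their exponential moment instead. In it, $b$ represents the flow into a state and $d$ the flow out.

*Lemma 2:* Let $\xi$ be a probability vector on $S$. Suppose that a positive array $b$ and a nonnegative array $d$ satisfy:

1. $\sum_x\bar b(x)\le1$, and $b_s(x)\ge\max\{\bar b(x),\xi(x)\}/\Lambda$ for all $s,x$;
2. $\bar d=\bar b$, and $Z_h^d=Z_h^b$ for $0\le h\le T$;
3. $b_{s-1}(y)\ge(1-1/T)\sum_xd_s(x)p(x,\pi_s(x),y)$ for all $y$ and all $s\in I\setminus\{2R\}$.

Then $\sum_x\xi(x)\ell^{\phi^d}(x)\le12R+3$.

*Proof:* Write $Z_h=Z_h^d=Z_h^b$. The term $s=h+3R$ of $Z_h^b$ gives, by (3) and condition 1,

$$Z_h(x)\ge\Lambda^{-2}\max\{\bar b(x),\xi(x)\}.\tag{7}$$

The non-local terms of $Z_h^d(x)$ total at most $\Lambda^{-3}\bar b(x)$. The sum $Z_h^\circ(x)$ of its local terms is therefore at least $(1-1/\Lambda)Z_h(x)$.

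Let $\psi$ be the MRP that draws a local index $s_h$ with probability proportional to its term in $Z_h^d(X_h)$, and plays $\pi_{s_h}(X_h)$. It is within $1/\Lambda$ of $\phi^d$ in total variation. Under $\psi$, define

$$\Delta_h=\Gamma_{s_h-1}(X_{h-1})-\Gamma_{s_h}(X_h),\qquad F_H(x)=E\big[\beta^{\Delta_1+\cdots+\Delta_H}\mid X_H=x\big],$$

with $F_0=1$. On conditioning on the first step, the factor $\beta^{\Gamma_s(x)}$ cancels:

$$Z_h^\circ(x)F_h(x)=\sum_{s\text{ local}}\rho_{h,s}\,d_s(x)\sum_yp(x,\pi_s(x),y)\,\beta^{\Gamma_{s-1}(y)}F_{h-1}(y).$$

Sum over $x$, and use condition 3 together with $\rho_{h,s}=\rho_{h-1,s-1}$. This yields

$$\Big(1-\frac1\Lambda\Big)\Big(1-\frac1T\Big)\sum_xZ_h(x)F_h(x)\le\sum_yZ_{h-1}(y)F_{h-1}(y).$$

Now $(1-1/T)^{-T}\le4$, $(1-1/\Lambda)^{-T}\le2$ and $\sum_xZ_0(x)\le\Lambda$. Hence $\sum_xZ_H(x)F_H(x)\le8\Lambda$ for every $H\le T$. Applying (7) and summing over $H$,

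$$\sum_x\xi(x)\max_{1\le H\le T}F_H(x)\le8T\Lambda^3\le\Lambda^4=\beta^{4R}.$$

Concavity of the logarithm gives $\sum_x\xi(x)\max_H\log_\beta F_H(x)\le4R$. On the other hand, Jensen's inequality and Lemma 1 give

$$\log_\beta F_H(x)\ge E\Big[\sum_{h=1}^H\Delta_h\Bigm|X_H=x\Big]\ge\tfrac12\big(V_H(x)-V_H^\psi(x)-4R\big)-1.$$

Thus $\sum_x\xi(x)\ell^\psi(x)\le12R+2$, and (2) completes the proof. □

We next let $\xi$ concentrate on the worst initial states of the policy that it produces. This gives a bound at every state, with no dependence on $|S|$.

*Lemma 3:* Take $\Lambda=8T^2$. Let $\mathcal P$ be a continuous map from positive arrays to nonnegative arrays such that $b$ and $d=\mathcal P(b)$ always satisfy condition 2. Then there is a positive array $b$ with $b_s(x)\ge\bar b(x)/\Lambda$ for which $d=\mathcal P(b)$ satisfies

$$\max_x\ell^{\phi^d}(x)\le12R+4.$$

*Proof:* Let $\mathcal B$ be the set of probability distributions on $I\times S$ whose entries are all at least $|S|^{-T-1}/\Lambda$. It is compact and convex, and contains the uniform distribution. Given $b\in\mathcal B$, put $d=\mathcal P(b)$, $\ell=\ell^{\phi^d}$ and

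$$\xi(x)=\frac{|S|^{\ell(x)}}{\sum_y|S|^{\ell(y)}}\ \ge|S|^{-T-1}.$$

These depend continuously on $b$, since $Z_h^d=Z_h^b>0$.

Draw $(s,x)$ from $d$ and then $y$ from $p(x,\pi_s(x),\cdot)$. Let $f$ be the distribution of $(\max\{s-1,2R\},y)$, and set

$$b_s'(x)=\Big(1-\frac1T\Big)f_s(x)+\frac{\bar f(x)+\xi(x)}{2T|I|}.$$

This array has total mass one. Since $2T|I|\le\Lambda$, it belongs to $\mathcal B$. Brouwer's theorem provides a fixed point $b=b'$.

At the fixed point, condition 3 is immediate. Condition 1 follows from $\bar b(x)\le\bar f(x)+\xi(x)$. Lemma 2 therefore gives $\sum_x\xi(x)\ell(x)\le12R+3$. The entropy of $\xi$ to base $|S|$ is at most one, so

$$\sum_x\xi(x)\ell(x)=\log_{|S|}\sum_y|S|^{\ell(y)}+\sum_x\xi(x)\log_{|S|}\xi(x)\ge\max_x\ell(x)-1.\qquad\square$$

### B. Slow variation and short descriptions

Whenever $17/T\le\epsilon\le1$, we take $R=\lfloor\epsilon T/17\rfloor$. Then $R\ge\epsilon T/34$ and $12R+5\le\epsilon T$.

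*Theorem 1:* Under Assumption 1, for every $0<\epsilon\le1$ there is an MRP with $\max_x\ell^\phi(x)\le\epsilon T$ and

$$v_h\le\frac{272\ln(8T^2)}{\epsilon T},\qquad2\le h\le T.$$

In particular, $\mathrm{var}(\phi)\le272\,\epsilon^{-1}\ln(8T^2)$.

*Proof:* If $\epsilon<17/T$, the bound on $v_h$ exceeds one and an optimal policy will do. Otherwise apply Lemma 3 with $\mathcal P$ the identity and $\rho(u)=\Lambda^{-4|u|/R}$. Changing $h$ by one multiplies each term of (4) by a factor between $\Lambda^{-4/R}$ and $\Lambda^{4/R}$. Hence $\phi_{h-1}(x,a)\ge\Lambda^{-8/R}\phi_h(x,a)$, and $v_h\le1-\Lambda^{-8/R}\le8(\ln\Lambda)/R$. □

For short descriptions we use the square of Dolph's Chebyshev window [10]. Let $C_k$ be the Chebyshev polynomial of the first kind. Put $z=R/T$, $k=\lceil(1+2\log_2\Lambda)/z\rceil$ and

$$\rho(u)=\left[\frac{C_k\big(1+(R^2-u^2)/(2T^2)\big)}{C_k(1+z^2/2)}\right]^2.\tag{8}$$

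Since $C_k(t)\ge\frac12(t+\sqrt{t^2-1})^k$ for $t\ge1$,

$$C_k(1+z^2/2)\ge\tfrac12(1+z)^k\ge2^{kz-1}\ge\Lambda^2.$$

For $R<|u|\le2T$, the argument in the numerator lies in $[-1,1]$, where $|C_k|\le1$. For $|u|\le R$ it lies in $[1,1+z^2/2]$, where $C_k$ is positive and increasing. Thus (8) is a kernel. It is a polynomial of degree

$$n=4k=O(\epsilon^{-1}\log\Lambda).$$

*Theorem 2:* Let Assumption 1 hold and let $17/T\le\epsilon\le1$. Take the kernel (8) with $\Lambda=8T^2$. Each state can be given a list of at most $n+2=O(\epsilon^{-1}\log T)$ triples $(s,a,w)$, where $s\in I$, $a$ is a feasible action and $w\in\{0,\ldots,\Lambda^5\}$, with the following property. The MRP that picks a triple from the current state's list with probability proportional to $w\rho_{h,s}$, and plays its action, satisfies $\max_x\ell^\phi(x)\le\epsilon T$.

Consequently there is an encoding with $O(|S|\,\epsilon^{-1}\log T\,\log(TA))$ bits.

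*Proof:* Fix $x$. Let $G$ be the linear map that sends $v\in\mathbb R^I$ to the $n+2$ numbers

$$\sum_sv_s,\qquad\sum_ss^j\beta^{\Gamma_s(x)}v_s\quad(0\le j\le n).$$

For $v\ge0$, the set $\mathcal D(v)=\{v'\ge0:Gv'=Gv\}$ is a nonempty bounded polytope. Each of its vertices has at most $n+2$ nonzero coordinates. Each of its edges is parallel to a nonzero vector of minimal support in $\ker G$, and there are finitely many such directions.

Choose a linear functional that vanishes on none of these directions. It has a unique minimizer over each $\mathcal D(v)$, and this minimizer is a vertex. By Hoffman's theorem [11], a nonempty polyhedron with a fixed constraint matrix is Lipschitz in its right-hand side, in the Hausdorff metric. The unique minimizer is therefore continuous in $v$.

Applying this selection at every state defines a continuous map $\mathcal P$. It satisfies condition 2, because $\rho_{h,s}$ is a polynomial of degree $n$ in $s$. Lemma 3 now gives an array $d$ with at most $n+2$ nonzero entries per state and $\ell^{\phi^d}\le12R+4$.

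It remains to round. The weights $\beta^{\Gamma_s(x)}d_s(x)/\bar b(x)$ lie in $[0,\Lambda]$. By (7), their sum against $\rho_{h,s}$ is at least $\Lambda^{-2}$. Rounding them down to multiples of $\Lambda^{-4}$ removes at most $|I|\Lambda^{-4}\le\Lambda^{-3}$ from this sum. Each decision rule thus moves by at most $1/\Lambda$ in total variation, and (2) bounds the loss by $12R+5$. Multiplying the rounded weights by $\Lambda^4$ gives the integers $w$.

The kernel depends only on $T$ and $\epsilon$, so the lists alone determine the policy. □

## IV. A Simulation-Based Algorithm

The fixed point can be avoided at the price of a larger $\Lambda$. As in [1], we assume that rewards are available and that transitions from any state-action pair can be simulated. The algorithm stores one polynomial $q_{x,a}(h)$ of degree at most $n$ for each pair $(x,a)$.

**Algorithm**

- *Step 0 (Initialize):* Take $R=\lfloor\epsilon T/17\rfloor$, $\Lambda=16T^2|S|$, the kernel (8) and a sample size $L$. Set all $q_{x,a}:=0$, $s:=T+4R$ and $\hat b_s(x):=1/\Lambda$.
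- *Step 1 (Critic):* Starting from $\hat V_0=0$, run $s+2R$ steps of value iteration, replacing each expectation by an average over $L$ fresh transitions. Record the maximizing actions $\pi_s(x)$ at step $s$. Form $\hat\Gamma_s$ from the iterates by a running sum.
- *Step 2 (Actor):* For each $x$, with $a=\pi_s(x)$, update the coefficients of $q_{x,a}$ by
$$q_{x,a}(h):=q_{x,a}(h)+\hat b_s(x)\,\beta^{\hat\Gamma_s(x)}\rho(s-h-3R).$$
If $s=2R$, go to Step 4.
- *Step 3 (Flow):* Set $\hat b_{s-1}\equiv1/\Lambda$. For each $x$, simulate $L$ fresh transitions under $\pi_s(x)$, adding $\hat b_s(x)/L$ to $\hat b_{s-1}$ at each destination. Discard $\hat b_s$, $\pi_s$ and $\hat\Gamma_s$, decrease $s$ by one and return to Step 1.
- *Step 4 (Termination):* Output $\phi_h(x,a)=q_{x,a}(h)/\sum_{a'}q_{x,a'}(h)$.

*Theorem 3:* Let Assumption 1 hold, $17/T\le\epsilon\le1$ and $0<\delta<1$. For some $L$ polynomial in $|S|$, $A$, $T$ and $\log(1/\delta)$, the output satisfies $\max_x\ell^\phi(x)\le\epsilon T$ with probability at least $1-\delta$. The algorithm uses polynomially many transitions and stores $O(|S|A\,\epsilon^{-1}\log(|S|T))$ real numbers.

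*Proof:* Besides the $|S|A(n+1)$ coefficients, only $O(|S|+n)$ numbers are held at any time.

Put $\zeta=\Lambda^{-3}$. The algorithm forms polynomially many averages, counting the empirical transition probabilities implicit in Step 3. Given the past, each averages independent variables in $[0,7T]$. By Hoeffding's inequality and a union bound, a polynomial $L$ makes all of them accurate to $\zeta$ with probability at least $1-\delta$. We work on this event.

All estimated values and action values are then accurate to $7T\zeta$. Hence

$$g_s(x,\pi_s(x))\le14T\zeta\le1/T,\qquad|\hat\Gamma_s-\Gamma_s|\ln\beta\le14T\zeta\ln\Lambda\le1/\Lambda.$$

For the rules $\pi_s$ actually selected, define $b_{T+4R}\equiv1/\Lambda$ and

$$b_{s-1}(y)=\frac1\Lambda+\sum_xb_s(x)p(x,\pi_s(x),y).$$

Every entry is at least $1/\Lambda$, and the total mass is at most $|I|^2|S|/\Lambda\le1$. So Lemma 2 applies with $d=b$ and with $\xi$ any point mass. It gives $\max_x\ell^{\phi^b}(x)\le12R+3$.

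Each pass through Step 3 increases $\|\hat b_s-b_s\|_1$ by at most $|S|\zeta$. Therefore

$$|\hat b_s(x)/b_s(x)-1|\le\Lambda|I||S|\zeta\le1/\Lambda.$$

Every weight used in Step 2 is thus within a factor $e^{\pm3/\Lambda}$ of its exact value. The output is within $6/\Lambda\le T^{-2}$ of $\phi^b$ in total variation, and (2) finishes the proof. □

## V. Lower Bounds

### A. A track with two speeds

In the first example the controller should cross a track either very quickly or very slowly. Which is better depends on when it starts. We show that a policy of small variation fails to commit for some starting time, and arrives at an intermediate time.

Let $1/T\le\epsilon\le1/27$ and $N=\lceil8\epsilon T\rceil\le9\epsilon T$. The MDP consists of disjoint tracks $i=0,\ldots,\lfloor T/(3N)\rfloor-1$. Track $i$ has the parameter $M=(3i+1)N$ and is built as follows.

- An uncontrolled path of $T$ states leads to site $0$.
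- At each site $y=0,\ldots,N-1$, the action *fast* moves to site $y+1$. The action *slow* moves there through one auxiliary state, taking two stages.
- All states before site $N$ have $r=1/2$.
- Site $N$ is the first of $M$ consecutive uncontrolled states with $r=0$. They lead to an absorbing state with $r=1$.

Fix a track and an MRP $\phi$. Let $h_y$ be the number of stages remaining on arrival at site $y$. Every value $h_0=H\in\{M+N,\ldots,M+2N\}$ is obtained from some initial state, and we consider only these values. Then $h_N\ge M-N\ge0$, and the total of $r$ is

$$\frac{T-h_N}2+(h_N-M)^+=\frac{T-M}2+\frac{|h_N-M|}2.\tag{9}$$

Put $W_i=\sum_{k=3iN+2}^{3(i+1)N}v_k$. These ranges are disjoint, so $\sum_iW_i\le\mathrm{var}(\phi)$.

*Lemma 4:* Two independent runs with $h_0=H$ and $h_0'=H+1$ satisfy

$$E|h_N-h_N'|\le3\sqrt N\,e^{W_i}.$$

*Proof:* Put $D_y=|h_y-h_y'|$. Say that an integer $k$ *separates* the runs at site $y<N$ if

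$$\min(h_y,h_y')<k\le\max(h_y,h_y').$$

Every such $k$ is in the range defining $W_i$. The two probabilities of choosing *slow* at $y$ differ by at most the sum of $v_k$ over the separating $k$.

The martingale part of $h_y-h_y'$ has increments of conditional variance at most $1/2$. Let $Y$ be its largest absolute value over $y\le N$. Doob's inequality gives $EY\le\sqrt{2N}$. If $n_k(y)$ counts the sites before $y$ at which $k$ separates, then

$$D_y\le1+Y+\sum_kv_kn_k(y).\tag{10}$$

Write $n_k=n_k(N)$, and suppose that $k$ first separates at site $y$. The larger remaining time falls by at least one per site, so $n_k\le D_y$. At all earlier sites both remaining times were at least $k$, so only integers larger than $k$ separated there. By (10),

$$n_k\le1+Y+\sum_{j>k}v_jn_j.$$

This also holds if $k$ never separates. Downward induction on $k$ now yields

$$1+Y+\sum_{j\ge k}v_jn_j\le(1+Y)\prod_{j\ge k}(1+v_j),$$

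with indices restricted to the range of $W_i$. Hence $D_N\le(1+Y)e^{W_i}$. Take expectations and use $1+\sqrt{2N}\le3\sqrt N$. □

*Theorem 4:* Let $1/T\le\epsilon\le1/27$. The above MDP is deterministic, satisfies Assumption 1, and has $O(T/\epsilon)$ states and at most two actions per state. Each of its $\epsilon$-optimal MRPs satisfies

$$\mathrm{var}(\phi)\ge\frac12\Big\lfloor\frac1{27\epsilon}\Big\rfloor\ln\frac{\epsilon T}{72}.$$

*Proof:* Fix a track. Always choosing *fast* gives $h_N=H-N$, and always choosing *slow* gives $h_N=H-2N$. One of these has $|h_N-M|\ge N/2$. By (9) and $\epsilon T\le N/8$, an $\epsilon$-optimal MRP must have

$$E|h_N-M|\ge N/4\quad\text{for every }H.\tag{11}$$

Let $\mu(H)=E[h_N\mid h_0=H]$. Since $\mu(M+N)\le M\le\mu(M+2N)$, some $H$ satisfies $\mu(H)\le M\le\mu(H+1)$. For the two runs of Lemma 4, independence and Jensen's inequality give

$$E|h_N-M|\le E|h_N-\mu(H+1)|+\mu(H+1)-\mu(H)\le2E|h_N-h_N'|.$$

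Together with (11) and Lemma 4, this gives $e^{W_i}\ge\sqrt N/24\ge\sqrt{\epsilon T/72}$. There are at least $\lfloor1/(27\epsilon)\rfloor$ tracks, and summing over that many completes the proof. □

This matches Theorem 1 when $T^{-c}\le\epsilon\le1/27$, for fixed $c<1$ and large $T$. In particular, even at a fixed accuracy, interpolation through a bounded number of tables cannot serve all horizons.

### B. Timed choices among reward paths

The second example bounds the size of an arbitrary encoding. Each state has a correct action for each of about $1/\epsilon$ time windows, and a good policy must reveal most of them.

*Theorem 5:* Let $1/T\le\epsilon\le10^{-3}$, with $A\ge2$ actions available at every state. Any encoding with $B$ bits for the MDPs satisfying Assumption 1 obeys:

*a)* $B\ge10^{-4}|S|\,\epsilon^{-1}\log_2A$, if $|S|\ge2^{1/\epsilon}T$;

*b)* $B\ge10^{-4}|S|\,\epsilon^{-1}\log_2(2\epsilon A)$, if $|S|\ge T/\epsilon$ and $A\ge1/\epsilon$.

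Both bounds hold even if policies may depend on the history and need be $\epsilon$-optimal only from one designated state.

*Proof:* Put $m=\lceil220\epsilon T\rceil$ and $k=\lfloor(T-2)/(2m)\rfloor$. Since $m+1\le222\epsilon T\le T/4$,

$$km\ge T/4,\qquad\frac1{884\epsilon}\le k\le\frac1{440\epsilon}.$$

For $1\le j\le k$, let window $j$ be $\{2m(j-1)+1,\ldots,2mj\}$. Let $\tau(h)$ be the distance from $h$ to the nearest multiple of $2m$. The sum of $\tau$ over a window is $m^2$.

For $J\subseteq\{1,\ldots,k\}$, let $P_J$ be an uncontrolled path of $T$ states, the last one absorbing. If $t$ lies in a window belonging to $J$, the $t$-th state has $r=1$ in the first half of that window and $r=0$ in the second. All other states of the MDP have $r=1/2$. Entering $P_J$ with $h$ stages remaining earns $h/2+\tau(h)/2$ if $h$ is in a window of $J$, and $h/2$ otherwise.

Assign to each window $j$ a set $\mathcal U_j$ of $q$ actions.

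- In case *a)*, use all the actions, so that $q=A$, and include all $2^k$ paths.
- In case *b)*, use disjoint sets with $q=\lfloor A/k\rfloor\ge2\epsilon A\ge2$, and include the $k+1$ paths with $|J|\le1$.

Add an initial state $o$. In both cases $D\ge|S|/2$ states remain, and we call them decision states. At each stage, $o$ moves to a uniformly chosen decision state with probability $1/T$ and otherwise stays put, whatever the action.

An instance is specified by a word $c$ with letters $c(x,j)\in\mathcal U_j$, one for each decision state and window. Action $a$ at $x$ leads to the start of $P_{\{j:\,c(x,j)=a\}}$. There are $q^{Dk}$ instances.

Fix a policy. The history up to the arrival at a decision state does not depend on $c$. Hence neither does the distribution of the action taken at $x$ when $h$ stages will remain after it. Let $\sigma_{x,j}$ be the average of these distributions over window $j$, with weights $\tau(h)/m^2$.

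Each pair $(x,h)$ with $0\le h\le T-2$ occurs with probability $(1-1/T)^{T-h-2}/(DT)\ge1/(eDT)$. The loss from $o$, in units of $r$, is therefore at least

$$\frac{m^2}{2eDT}\sum_{x,j}\big(1-\sigma_{x,j}(c(x,j))\big)\ \ge\ 10\epsilon T\cdot\frac1{Dk}\sum_{x,j}\big(1-\sigma_{x,j}(c(x,j))\big).$$

If this loss is at most $\epsilon T$, then $\sigma_{x,j}(c(x,j))>1/2$ for at least four fifths of the pairs $(x,j)$. So $c$ lies within Hamming distance $Dk/5$ of the word formed by the most likely action in each $\mathcal U_j$. That word depends on the policy alone.

Such a Hamming ball has at most $q^{\eta Dk}$ elements, where

$$\eta=\tfrac15\log_q(q-1)+\tfrac15\log_q5+\tfrac45\log_q\tfrac54.$$

Here $\eta<0.73$ for $q=2$ and $\eta<0.66$ for $q\ge3$. Covering all instances thus requires $2^B\ge q^{Dk/4}$. Finally, $Dk/4\ge|S|/(7072\,\epsilon)$. □

The same count shows why homogeneity is needed. Suppose that rewards may depend on the stage. Let all transitions be uniform on $S$, and let one arbitrary action at each stage-state pair have $r=1$, the others having $r=0$. From a uniform initial state, a $\frac1{10}$-optimal MRP errs with average probability at most $1/10$ over these pairs. Hence $B\ge\frac14T|S|\log_2A$, and the factor $T$ in the storage of SAMW-F cannot be removed for such models.

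## VI. Future Directions

Theorems 2 and 5 differ by a factor $O(\log^2T)$. Theorem 4 forces a logarithm in the variation, but does not force one in the number of bits. With two actions, Theorem 5 uses a number of states exponential in $1/\epsilon$, and the optimal storage for smaller two-action models is not settled here. It would also be useful to compute the short lists of Theorem 2 by simulation, and to attain the storage of Theorem 3 with a two-timescale recursion as inexpensive as SAMW-F.
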